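# The Factor π/2 in Regret Optimal Control Is PSPACE-Hard to Improve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamic regret minimisation for linear time-varying systems with quadratic costs, state feedback and disturbances bounded pointwise in an ellipsoid. A semi-definite program of Didier, Sieber and Zeilinger yields a linear controller whose worst-case regret is within a factor $\pi/2$ of the optimum. We prove that approximating the optimal regret over all causal policies within any smaller constant factor is PSPACE-hard. This holds with a scalar input, a scalar disturbance and no state or input constraints, when the state dimension and the horizon are part of the problem data. As a consequence, the factor also limits the controllers themselves. Unless PSPACE equals the polynomial hierarchy, there are systems on which the optimal policy beats every controller of polynomial size by almost $\pi/2$. This remains true if the controller is designed with unlimited offline computation and solves mixed-integer linear programs online. The hardness result extends to the min-max cost, and to the infinite-horizon average regret of stable time-invariant systems with box-bounded disturbances.

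**Index Terms.** Optimal control, robust control, dynamic regret, computational complexity.

## I. INTRODUCTION

Regret optimal control measures a causal controller against the best input sequence in hindsight. For disturbances of bounded energy the problem is well understood. It can be solved by Riccati methods [2], [3], and nonlinear policies offer no advantage over linear ones [3].

Physical disturbances are more often bounded at each time step. For this case, Didier, Sieber and Zeilinger [1] give a semi-definite program (SDP) that synthesises a linear controller and certifies its regret up to a factor $\pi/2$. One would hope to reduce this factor with more effort. The relaxation could be tightened offline, the policy could be made piecewise affine or polynomial, or a non-convex problem could be solved online. We show that, under a standard complexity assumption, none of these improves the worst-case factor as long as the controller has polynomial size.

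*Contributions.* Theorem 1 in Section IV shows that, for every fixed $\varepsilon>0$, it is PSPACE-hard to distinguish systems with optimal regret at least $1-\varepsilon$ from systems with optimal regret at most $2/\pi+\varepsilon$. The systems are time-varying, fully observed and unconstrained, and their state dimension grows with the instance. The complexity of approximation therefore jumps from an SDP to PSPACE-hardness exactly at $\pi/2$. Corollary 1 derives the lower bound for controllers of polynomial size. Corollary 2 treats time-invariant systems with box-bounded disturbances. The main technical step, in Section III, encodes a quantified Boolean formula in linear constraints on the increments of a martingale.

*Related Work.* The synthesis of [1] is extended to weighted regret in [4]. In [5], a nonlinear policy for stagewise bounds is derived for time-invariant systems with matched disturbances, a class that does not contain our instances.

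The constant $\pi/2$ comes from Nesterov's analysis of quadratic maximisation over a cube [6]. The closest earlier result is that of Briët, Regev and Saket [7], who show that improving it for this static problem is NP-hard. Their theorem transfers to regret problems in which all relevant inputs precede all relevant disturbances. The zero input is optimal in those instances, so they give no lower bound on controllers.

PSPACE-hardness is known for partially observed Markov decision processes [9], for approximating discrete stochastic games [10], and for multistage robust problems with discrete decisions [11], [12]. In our problem the state is observed, the decisions are continuous and unconstrained, and the objective is a convex quadratic.

We borrow from [7], [8] the idea of writing the consistency of a proof as a linear subspace. We also use the arithmetisation behind IP = PSPACE [13]–[15] and probabilistically checkable proofs of proximity [16], [17].

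*Notation.* We write $[n]=\{1,\dots,n\}$, $\mathbb I$ for the identity, $\mathrm e_k$ for a coordinate vector and $\|\cdot\|$ for the Euclidean norm. For functions on a finite set, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure, and $\operatorname{avg}$ is the uniform average. For a random function, $\|c\|_{\mathbb E}=(\mathbb E\|c\|_2^2)^{1/2}$. A martingale difference sequence (MDS) is a sequence $(c_t)$ on a finite probability space, adapted to a filtration $(\mathcal G_t)$, with $\mathbb E[c_t\mid\mathcal G_{t-1}]=0$. A maximum over an empty set is zero. Throughout, $\varphi$ is a closed quantified Boolean formula in prenex 3-CNF form. Deciding its truth is PSPACE-complete.

## II. PROBLEM FORMULATION

Consider the system and cost
$$
x_{k+1}=A_kx_k+B_ku_k+E_kw_k,\qquad 
J(\mathbf u,\mathbf w)=\sum_{k=0}^{T}x_k^\top Q_kx_k+\sum_{k=0}^{T-1}u_k^\top R_ku_k .
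$$
The data are rational, $x_0$ is known, $Q_k,R_k\succ0$, and each $E_k$ has full column rank. Each $w_k$ lies in $\mathcal W=\{w: w^\top Pw\le1\}$ with $P\succ0$. A causal policy chooses $u_k$ as an arbitrary function of $x_0,\dots,x_k$, or equivalently of $w_0,\dots,w_{k-1}$. With $J^*(\mathbf w)=\min_{\mathbf u}J(\mathbf u,\mathbf w)$, the optimal regret is
$$
\mathrm{Regret}^*=\inf_{\text{causal }\mathbf u}\ \sup_{\mathbf w\in\mathcal W^T}\big(J(\mathbf u,\mathbf w)-J^*(\mathbf w)\big).
$$
To approximate it within a factor $\nu$ means to output a number in $[\mathrm{Regret}^*,\nu\,\mathrm{Regret}^*]$.

### A. The semi-definite bound

Let $\tilde{\mathbf u}(\mathbf w)$ be the non-causal minimiser, which is affine in $\mathbf w$. Completing the square gives $J-J^*=\|\Delta(\mathbf u-\tilde{\mathbf u}(\mathbf w))\|^2$, where $\Delta$ can be taken lower triangular and invertible. The substitution $\mathbf v=\Delta(\mathbf u-\tilde{\mathbf u}(0))$ preserves causality in both directions. It gives $J-J^*=\|\mathbf v-L\mathbf w\|^2$ for a matrix $L$. In these coordinates, the SDP of [1, Theorem 2] is
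$$
\bar\gamma^*=\min_{\Theta,\lambda}\Big\{\sum_k\lambda_k:\ (\Theta-L)^\top(\Theta-L)\preceq\operatorname{blkdiag}(\lambda_0P,\dots,\lambda_{T-1}P)\Big\},
$$
where $\Theta$ is strictly block lower triangular.

The following bound is stated in [1], where the argument treats linear controllers. We include a proof for all causal policies, using the rounding of [6].

**Proposition 1.** $\frac2\pi\bar\gamma^*\le\mathrm{Regret}^*\le\bar\gamma^*$.

*Proof.* The policy $\mathbf v=\Theta\mathbf w$ gives the upper bound. For the lower bound, change coordinates so that $P=\mathbb I$. By SDP duality and the minimax theorem, there is a centred Gaussian vector $\mathbf g$ with $\mathbb E\|g_k\|^2=1$ such that
$$
\bar\gamma^*=\min_\Theta\mathbb E\|(\Theta-L)\mathbf g\|^2=\mathbb E\|\mathbf c\|^2,\qquad c_k=(L\mathbf g)_k-\mathbb E[(L\mathbf g)_k\mid g_0,\dots,g_{k-1}].
$$
Let $\sigma_{k,i}$ be the standard deviation of $g_{k,i}$ and set $w_{k,i}=\sigma_{k,i}\operatorname{sign}(g_{k,i})$. Then $\|w_k\|=1$, and Gaussian regression gives $\mathbb E[\mathbf c\mathbf w^\top]=\sqrt{2/\pi}\,\mathbb E[\mathbf c\mathbf g^\top]$. For any causal policy, $v_k$ is independent of $c_k$. Hence $\mathbb E[\mathbf c^\top(L\mathbf w-\mathbf v)]=\sqrt{2/\pi}\,\bar\gamma^*$, and Cauchy–Schwarz gives $\mathbb E\|L\mathbf w-\mathbf v\|^2\ge\frac2\pi\bar\gamma^*$. ∎

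### B. Prediction games

For $L\in\mathbb R^{T\times T}$, define
$$
V(L)=\min_{\text{causal }\mathbf v}\ \sup_{\mathbf w\in[-1,1]^T}\|\mathbf v-L\mathbf w\|^2 .
$$
We use the usual minimax description of such games, see e.g. [20].

**Lemma 1.** It holds that
$$
V(L)=\max\sum_k\mathbb E\big((L\mathbf w)_k-\mathbb E[(L\mathbf w)_k\mid w_0,\dots,w_{k-1}]\big)^2,
$$
where the maximum is over all laws of $\mathbf w$ on $\{\pm1\}^T$.

*Proof.* Extend a policy from $\{\pm1\}^T$ to the cube by $\mathbf v(\mathbf w)=\mathbb E\,\mathbf v(\tilde{\mathbf w})$, where the $\tilde w_k$ are independent signs with means $w_k$. The extension is causal, and by Jensen's inequality its worst-case loss is no larger. We may thus restrict to $\{\pm1\}^T$. There the expected loss is linear in the law and convex in the finitely many values of the policy. The minimax theorem applies, and the best response to a law is the conditional mean. ∎

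**Lemma 2.** Given rational $L$ and $\eta>0$, one can construct in polynomial time a system with scalar input, $\mathcal W=[-1,1]$, $A_k=\mathbb I$ and $x_0=0$, such that both $J$ and $J-J^*$ always lie between
$$
\|\mathbf u-L\mathbf w\|^2-\eta\quad\text{and}\quad(1+\eta)\|\mathbf u-L\mathbf w\|^2+\eta .
$$

*Proof.* Take states in $\mathbb R^T\times\mathbb R$ and the columns $B_k=(\mathrm e_k,0)$ and $E_k=(-L\mathrm e_k,1)$. The first block of $x_T$ is then $\mathbf u-L\mathbf w$. Choose the weights so that
$$
J=\|\mathbf u-L\mathbf w\|^2+\eta' J_0,\qquad J_0=\sum_k\|x_k\|^2+\sum_k u_k^2 .
$$
Let $\Lambda$ be the trace of $J_0$ as a quadratic form in the variables $(\mathbf u-L\mathbf w,\mathbf w)$. Then $0\le J_0\le\Lambda(\|\mathbf u-L\mathbf w\|^2+T)$. Taking $\eta'=\eta/(\Lambda T)$ gives the claim, since $0\le J^*(\mathbf w)\le J(L\mathbf w,\mathbf w)\le\eta$. ∎

## III. ENCODING QUANTIFIED FORMULAS VIA MARTINGALES

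By Lemma 1, a good adversary is unpredictable and ends at a vertex of the cube. The ratio of the $L_1$-norm to the $L_2$-norm is $1$ for a random sign and $\sqrt{2/\pi}$ for a Gaussian. In this section, we constrain the increments of a martingale so that the first ratio is almost attainable if $\varphi$ is true, while the second is almost optimal if $\varphi$ is false.

### A. A proof system with adversarial challenges

The adversary will choose both the messages and the challenges of an interactive proof. We therefore need a protocol in which proving a false formula makes almost every challenge predictable.

A transcript is a string $\tau=(\mu_1,r_1,\dots,\mu_N,r_N)$, with messages $\mu_j$ of a fixed length and challenges $r_j\in\{\pm1\}^{n_0}$. Its $j$-th prefix is $\pi_j=(\mu_1,r_1,\dots,\mu_j)$.

**Lemma 3.** From $\varphi$ one can compute an integer $d\le\operatorname{poly}(|\varphi|)$ with the following property. For all $N$ and $n_0$, one can construct in time $\operatorname{poly}(|\varphi|,N,n_0)$ a circuit that declares transcripts valid or invalid, such that:

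1. If $\varphi$ is true, there are messages $\mu_j(r_1,\dots,r_{j-1})$ that make the transcript valid for every choice of challenges.
2. If $\varphi$ is false, there are sets $\mathcal B(\pi)$ of at most $2Nd$ challenges such that every valid transcript has $r_j\in\mathcal B(\pi_j)$ for all but at most $d$ indices $j$.

*Proof.* Work in an explicit field of characteristic 2 with polynomial bit length and at least $\max(2^{n_0},2N)$ elements. Identify the challenges with distinct field elements. The arithmetisation of [15] gives polynomials $f_0,\dots,f_d$ of total degree at most $d$ with three properties:

- $f_0$ can be evaluated in polynomial time.
- $f_l(x)$ can be computed in polynomial time from $x$ and two values of $f_{l-1}$, obtained by setting one coordinate of $x$ to $0$ and to $1$.
- $f_d$ is constant and equals the truth value of $\varphi$.

Here $f_0$ represents the clauses, and each further polynomial applies a quantifier or linearises a variable. The last one is repeated if necessary so that $d$ also bounds the degrees.

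A claim $(l,x,y)$ of level $l$ asserts that $f_l(x)=y$. The verifier starts with $(d,0,1)$ and never discards a claim. In round $j$, it does the following for every $l\ge1$:

- It interpolates a curve $\gamma_l$ of degree less than $2N$ through the at most $2N$ points at which $f_{l-1}$ is needed to check all present claims of level $l$.
- It reads from $\mu_j$ a univariate polynomial $p_l$ of degree at most $2Nd$, alleged to be $f_{l-1}\circ\gamma_l$. It checks that the values of $p_l$ at the interpolation nodes reproduce those claims.

It then adds the claims $(l-1,\gamma_l(r_j),p_l(r_j))$ for all $l\ge1$. The transcript is valid if all checks pass and all claims of level $0$ are true.

For a true formula, send $p_l=f_{l-1}\circ\gamma_l$.

For a false formula, let $l$ be the lowest level holding a false claim before round $j$. If $l\ge1$ and the checks of round $j$ pass, then $p_l\ne f_{l-1}\circ\gamma_l$. In this case let $\mathcal B(\pi_j)$ consist of the at most $2Nd$ challenges at which the two agree. In all other cases let it be empty. In a valid transcript, $l$ never increases, decreases whenever $r_j\notin\mathcal B(\pi_j)$, and never reaches $0$. ∎

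### B. Correlation with valid transcripts

Fix $n\ge1$ and a constant $\zeta>0$ with $1/\zeta$ an integer. Apply Lemma 3 with
$$
N=d/\zeta,\qquad N'=4Nd/\zeta^3,\qquad n_0=nN',
$$
and split $r_j=(z_{j,1},\dots,z_{j,N'})$ with $z_{j,b}\in\{\pm1\}^n$.

Pad all prefixes injectively to a common length of at least $|\tau|$. Let $\operatorname{Enc}$ be a polynomial-time code on these strings, with values in $\Sigma^{n'}$, whose distinct codewords agree in at most a fraction $\zeta/2$ of the positions. We may take $|\Sigma|$ to be a power of two depending only on $\zeta$. To do so, take a binary code of constant relative distance [18] and list its bits at all tuples of positions of a suitable constant length.

An *address* is a tuple $\omega=(j,b,k,p)\in[N]\times[N']\times[n]\times[n']$. A *table* $X$ assigns to each address a pair $(z(\omega),s(\omega))\in\{\pm1\}\times\Sigma$. The table of a transcript is
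$$
X_\tau(j,b,k,p)=\big(z_{j,b}(k),\operatorname{Enc}(\pi_j)_p\big).
$$
For a real array $c(\omega,s)$, define
$$
|c|^2=\operatorname*{avg}_\omega\sum_{s}c(\omega,s)^2,\qquad 
\operatorname{cor}(c,X)=\operatorname*{avg}_\omega z(\omega)\,c(\omega,s(\omega)).
$$
Let $c_{j,b}$ be the slice with $j,b$ fixed, and define $|c_{j,b}|$ in the same way.

**Lemma 4.** If $\varphi$ is false and the slices $c_{j,b}$ form an MDS in lexicographic order, then
$$
\mathbb E\max_{\tau\text{ valid}}\operatorname{cor}(c,X_\tau)^2\le16\,\zeta\,\mathbb E|c|^2 .
$$

*Proof.* Put $c_{j,b}^\pi(k)=\operatorname{avg}_pc_{j,b}(k,p,\operatorname{Enc}(\pi)_p)$, so that
$$
\operatorname{cor}(c,X_\tau)=\operatorname*{avg}_{j,b}\langle c^{\pi_j}_{j,b},z_{j,b}\rangle .
$$
For the inner product $\operatorname{avg}_p\sum_s$, the indicator arrays of the codewords are unit vectors with pairwise inner products in $[0,\zeta/2]$. Thus $\|c^\pi_{j,b}\|_2\le|c_{j,b}|$. Bounding their Gram matrix gives, for every set $\mathcal L$ of prefixes,
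$$
\sum_{\pi\in\mathcal L}\|c^\pi_{j,b}\|_2^2\le(1+|\mathcal L|\zeta/2)\,|c_{j,b}|^2. \tag{1}
$$

Fix $j$ and let $\sigma_j^2=\operatorname{avg}_b|c_{j,b}|^2$. Divide $[N']$ into $1/\zeta$ equal intervals. The *list* of an interval $I$ consists of all $\pi$ with
$$
\sum_{b\in I}\|c^\pi_{j,b}\|_2^2>\zeta\sum_{b\in I}|c_{j,b}|^2 .
$$
By (1), it has fewer than $2/\zeta$ elements. It is determined by the end of $I$.

We bound
$$
W_j=\max_{\pi}\ \max_{(z_b)\in\mathcal B(\pi)}\Big|\frac1{N'}\sum_b\langle c^\pi_{j,b},z_b\rangle\Big|
$$
by splitting the sum at the first interval whose list contains $\pi$.

- The earlier intervals, or all intervals if $\pi$ is never listed, contribute at most $\sqrt\zeta\,\sigma_j$.
- That interval itself contributes at most $\sqrt\zeta\,\sigma_j$, by Cauchy–Schwarz.
- The remainder is one of at most $(1/\zeta)(2/\zeta)2Nd=\zeta N'$ sums. These are indexed by an interval, a position in its list and a position in $\mathcal B(\pi)$, with unused indices giving zero. For each index, $\pi$ and $(z_b)$ are determined before the sum begins. Its terms are therefore martingale differences, and its second moment is at most $\mathbb E\sigma_j^2/N'$. The largest absolute value of these sums has second moment at most $\zeta\,\mathbb E\sigma_j^2$.

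Hence $\mathbb EW_j^2\le9\zeta\,\mathbb E\sigma_j^2$. For valid $\tau$, the at most $d=\zeta N$ exceptional rounds of Lemma 3 contribute at most $\sqrt\zeta\,|c|$ to the correlation. Thus $|\operatorname{cor}(c,X_\tau)|\le\operatorname{avg}_jW_j+\sqrt\zeta\,|c|$, and Minkowski's inequality completes the proof. ∎

### C. A Gaussian walk that ends near ±1

**Lemma 5.** For every $\varepsilon>0$ there is $C$ such that the following holds for all sufficiently large $q$. There are smooth functions $\alpha_a:\mathbb R^{a-1}\to\mathbb R$, $a\in[q]$, with bounded derivatives, such that $|\alpha_a|\le C/\sqrt q$ and $|\partial_i\alpha_a|\le C/q$. For independent standard Gaussians $g_1,\dots,g_q$ and $\alpha_a=\alpha_a(g_1,\dots,g_{a-1})$, they satisfy
$$
\mathbb E\alpha_a^2\le\frac1q,\qquad \mathbb E\Big|\sum_a\alpha_ag_a\Big|\ge1-\varepsilon .
$$

*Proof.* Let $W$ be a Brownian motion. Choose $f(x)=\tanh(\lambda x)$ with $\mathbb E|f(W_1)|\ge1-\varepsilon/2$. Put $h(t,x)=\mathbb Ef'(x+W_{1-t})$ and $h_t=h(t,W_t)$. Then $0<h\le\lambda$ and $|\partial_xh|\le\lambda^2$. By Itô's formula, $h_t$ is a martingale and $f(W_1)=\int_0^1h_t\,dW_t$.

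Choose $0=t_0<\dots<t_q=1$ so that each integral $\int_{t_{a-1}}^{t_a}\mathbb Eh_t^2\,dt$ equals $\mathbb Ef(W_1)^2/q\le1/q$. Define
$$
\Delta_a=t_a-t_{a-1},\qquad g_a=\frac{W_{t_a}-W_{t_{a-1}}}{\sqrt{\Delta_a}},\qquad \alpha_a=\sqrt{\Delta_a}\,h_{t_{a-1}} .
$$
Since $\mathbb Eh_t^2$ is non-decreasing, $\mathbb E\alpha_a^2\le1/q$ and $\Delta_a\le1/(h_0^2q)$. Moreover, $|\alpha_a|\le\lambda\sqrt{\Delta_a}$ and $|\partial_i\alpha_a|\le\lambda^2\sqrt{\Delta_a\Delta_i}$. Finally, the Itô isometry gives $\mathbb E(\sum_a\alpha_ag_a-f(W_1))^2\le\lambda^4\max_a\Delta_a$, which tends to zero as $q\to\infty$. ∎

### D. The martingale test

We now run $q$ copies of the protocol in succession, called *epochs*. Each epoch drives one step of the walk in Lemma 5. To choose the size of its step, an epoch must keep a record of the earlier steps, and linear constraints tie this record to valid transcripts. For a false formula, Lemma 4 makes the record almost uncorrelated with the steps actually taken.

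**Proposition 2.** For every fixed $\varepsilon\in(0,1)$, there is an algorithm that, given $\varphi$ and $n$, runs in time $\operatorname{poly}(|\varphi|,n)$ and outputs finite sets $\mathcal U,\Omega$, rational subspaces $\mathcal Y_1,\dots,\mathcal Y_K\subseteq\mathbb R^{\mathcal U}$, and a rational linear map
$$
\Gamma:\ \mathcal C=\{(c_t)_{t\in[K]}: c_t\in\mathbb R^n\otimes\mathcal Y_t\}\to\mathbb R^\Omega
$$
with $\|\Gamma c\|_2\le2\|c\|_2$, such that:

1. If $\varphi$ is true, there are $\pm1$-valued functions $y_t=y_t(z_1,\dots,z_{t-1})\in\mathcal Y_t$ such that, for all $z_1,\dots,z_K\in\{\pm1\}^n$, the array $c_t=z_t\otimes y_t$ satisfies $\|\Gamma c\|_1\ge1-2\varepsilon$.
2. If $\varphi$ is false, every MDS $c$ in $\mathcal C$ satisfies $\mathbb E\|\Gamma c\|_1\le(\sqrt{2/\pi}+3\varepsilon)\|c\|_{\mathbb E}$.

*Proof.* Take $C$ and $q\ge9C^4/\varepsilon^4$ from Lemma 5. Constants $\zeta$, $M_1$ and $M_2$, depending only on $\varepsilon$, are chosen in this order in Step 5. Let $M=M_1M_2$.

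**Step 1: the subspaces.** We use the following theorem [16], [17]. For every $\zeta'>0$, a polynomial-time algorithm maps a Boolean circuit to a list of constraints on its input bits and auxiliary bits, of arity depending only on $\zeta'$. Every accepted input extends to an assignment satisfying all constraints. If an assignment satisfies more than half of them, its input part is within relative Hamming distance $\zeta'$ of an accepted input.

Apply this to the circuit that accepts $(X,\tau)$ when $\tau$ is valid and $X=X_\tau$. The table has at least as many bits as $\tau$. With $\zeta'=\zeta/(2+2\log_2|\Sigma|)$ we therefore obtain:

**(P)** If an assignment satisfies more than half of the constraints, its table differs from some $X_\tau$, with $\tau$ valid, on at most a fraction $\zeta$ of the addresses.

A *query* $e$ consists of $M_1$ addresses and one constraint. It reads the table entries at these addresses and the variables of the constraint. An *answer* $\ell$ is a bit string giving one value for each variable read. The set $\mathcal A$ of answers has constant size, independent of $M_2$. Let $\mathcal H$ be the space of arrays $y(e,\ell)$ such that:

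- $y(e,\ell)=0$ if $\ell$ violates the constraint of $e$;
- the total $\sum_\ell y(e,\ell)$ is the same for all $e$;
- for each variable, the sum of $y(e,\ell)$ over answers giving it the value $1$ is the same for all of its occurrences in all queries.

If $\ell(e)$ is read from an assignment satisfying all constraints, then $\mathbf 1[\ell=\ell(e)]$ lies in $\mathcal H$.

A *sample* $\mathbf e=(e_{a,i})$ and a *record* $\rho=(\ell_{a,i})$ are families of queries and answers, indexed by $a\in[q]$ and $i\in[M_2]$. The subscript $<a$ denotes restriction to the epochs before $a$.

Let $K=qNN'$, with indices $t=(a,j,b)$ in lexicographic order. Let $\mathcal U$ consist of all $(\mathbf e,p,\chi)$, where $p\in[n']$ and $\chi$ assigns a sign to every triple $(a,\rho_{<a},s)$ with $s\in\Sigma$. The space $\mathcal Y_{(a,j,b)}$ consists of the functions
$$
\sum_{\rho_{<a},\,s}y(\mathbf e_{<a},\rho_{<a};p,s)\,\chi(a,\rho_{<a},s),\qquad y(\cdot,\cdot\,;p,s)\in\mathcal H^{\otimes M_2(a-1)} . \tag{2}
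$$
An element $c\in\mathcal C$ is thus given by coefficients $c_a(\mathbf e_{<a},\rho_{<a};\omega,s)$.

**Step 2: the map.** Fix a sample, and let $\omega_{a,m}$, $m\in[M]$, be the addresses in its queries of epoch $a$. Define $Y_a(\rho)\in\mathbb R^{[M]\times\Sigma}$, which depends on $\rho$ only through $\rho_{<a}$, and two scalars by
$$
Y_a(\rho)_{m,s}=\frac{c_a(\mathbf e_{<a},\rho_{<a};\omega_{a,m},s)}{\sqrt M},\qquad 
\beta_a=\sum_{\rho_{<a}}\|Y_a(\rho)\|^2,\qquad \beta=\operatorname*{avg}_a\beta_a .
$$
The signs in (2) are orthonormal, so $\operatorname{avg}_{\mathbf e}\beta=\|c\|_2^2$.

A record reports a table entry $(z_{a,m},s_{a,m})$ for each $a$ and $m$. Let $D_a(\rho)\in\mathbb R^{[M]\times\Sigma}$ be the unit vector with entries $z_{a,m}/\sqrt M$ at the positions $(m,s_{a,m})$. Take independent standard Gaussian vectors $\xi_{a,\rho_{<a}}\in\mathbb R^{[M]\times\Sigma}$, and set
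$$
g_a(\rho)=D_a(\rho)^\top\xi_{a,\rho_{<a}},\qquad \alpha_a(\rho)=\alpha_a\big(g_1(\rho),\dots,g_{a-1}(\rho)\big),
$$
$$
S=\sum_a\sum_{\rho_{<a}}\alpha_a(\rho)\,Y_a(\rho)^\top\xi_{a,\rho_{<a}} . \tag{3}
$$
For each $\rho$, the $g_a(\rho)$ are independent standard Gaussians. The terms of (3) are orthogonal, so $\mathbb E_\xi S^2\le\beta$.

The functions $\alpha_a(\rho)\xi_{a,\rho_{<a}}$ form a finite family that depends only on $\varepsilon$. Partition the Gaussian space into finitely many cells of equal measure, and replace these functions by rational step functions. Do this so accurately that $S$ changes by at most $\varepsilon\sqrt\beta$ in $L_2$, for all values of the $Y_a(\rho)$.

Let $\Omega$ be the set of pairs consisting of a sample and a cell, and let $\Gamma c$ be the discretised $S$. Then $\|\Gamma c\|_2\le2\|c\|_2$ and
$$
\Big|\,\|\Gamma c\|_1-\operatorname*{avg}_{\mathbf e}\mathbb E_\xi|S|\,\Big|\le\varepsilon\|c\|_2 . \tag{4}
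$$
All index sets have polynomial size, since $q$, $M$, $|\mathcal A|$ and $|\Sigma|$ are constants. The construction therefore takes polynomial time.

**Step 3: true formulas.** In epoch $a$, use the vectors $z_{(a,j,b)}$ as challenges and send the messages of Lemma 3. At the end of the epoch, fix an assignment that extends $(X_\tau,\tau)$ and satisfies all constraints. Let $\rho^*(\mathbf e)$ be the record read from these assignments. In (2), take the coefficients
$$
\mathbf 1[\rho_{<a}=\rho^*_{<a}]\ \mathbf 1[s=\operatorname{Enc}(\pi_j)_p],
$$
where $\pi_j$ is the current prefix. This defines a $\pm1$-valued element of $\mathcal Y_t$ that depends only on $z_1,\dots,z_{t-1}$. We have $Y_a(\rho)=\mathbf 1[\rho_{<a}=\rho^*_{<a}]D_a(\rho^*)$, so $S=\sum_a\alpha_a(\rho^*)g_a(\rho^*)$. Part 1 follows from Lemma 5 and (4).

**Step 4: comparison with a Gaussian.** Fix $c$ and $\mathbf e$ with $\beta>0$, and define
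$$
\psi_a(\rho)=D_a(\rho)^\top Y_a(\rho),\qquad \bar\psi=\max_\rho\operatorname*{avg}_a|\psi_a(\rho)| .
$$
We show that
$$
\mathbb E_\xi|S|\le(\sqrt{2/\pi}+\varepsilon)\sqrt\beta+C^2\bar\psi/\varepsilon . \tag{5}
$$
This is trivial for $\beta=0$.

Let $\tilde\xi=\theta\xi+\sqrt{1-\theta^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$. Let $S(\xi,\tilde\xi)$ be (3) with the explicit factor $\xi_{a,\rho_{<a}}$ replaced by $\tilde\xi_{a,\rho_{<a}}$, and with $\alpha_a(\rho)$ unchanged. For $\theta=1$ this is $S$. For $\theta=0$ it is a centred Gaussian conditionally on $\xi$, so its expected absolute value is at most $\sqrt{2\beta/\pi}$.

Let $F(x)=\sqrt{x^2+\varepsilon^2\beta}$. Then $|x|\le F(x)\le|x|+\varepsilon\sqrt\beta$ and $|F''|\le1/(\varepsilon\sqrt\beta)$. Gaussian integration by parts, in the form of Price's formula [19], gives
$$
\frac{d}{d\theta}\mathbb EF(S)=\sum_\iota\mathbb E\frac{\partial^2F(S)}{\partial\xi_\iota\,\partial\tilde\xi_\iota}=\mathbb E[F''(S)\,G],\qquad G=(\nabla_\xi S)^\top\nabla_{\tilde\xi}S .
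$$
There is no term in $F'$, because the coefficient of $\tilde\xi_\iota$ involves only earlier epochs. By the chain rule,
$$
G=\sum_{a'}\sum_{\rho_{<a'}}\Big[\sum_{a<a'}\partial_a\alpha_{a'}(\rho)\,\alpha_a(\rho)\,\psi_a(\rho)\Big]\,Y_{a'}(\rho)^\top\tilde\xi_{a',\rho_{<a'}} .
$$
Each bracket has absolute value at most $C^2\bar\psi/\sqrt q$ and involves only Gaussians of epochs before $a'$. The terms are thus orthogonal, and $\mathbb EG^2\le C^4\bar\psi^2\beta$. The derivative in $\theta$ is at most $C^2\bar\psi/\varepsilon$, which proves (5).

**Step 5: false formulas.** Let $c$ be an MDS with $\|c\|_{\mathbb E}=1$, and let $\mathbf e$ be uniform and independent of $c$. Then $\mathbb E\beta=1$ and $\mathbb E\beta_a\le q$. By (4), (5) and the choice of $q$, it suffices to show that $\mathbb E\bar\psi\le3\delta$, where $\delta=q^{-1/2}$.

For $a<a'$, let
$$
Z_{a,a'}=\max\{|\psi_a(\rho)|:\ \|Y_{a'}(\rho)\|\ge\delta\}.
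$$
Given $\rho$, consider the last epoch $a'$ with $|\psi_{a'}(\rho)|\ge\delta$, if there is one. Since $|\psi_{a'}(\rho)|\le\|Y_{a'}(\rho)\|\le\sqrt{q\beta}$, we obtain
$$
\bar\psi\le\delta+\sqrt{\beta/q}+\frac1q\sum_{a<a'}Z_{a,a'} .
$$
It therefore suffices to make each $\mathbb EZ_{a,a'}$ at most $\delta/q$. With $\kappa=\delta/(8|\mathcal A|)$, we prove
$$
\mathbb EZ_{a,a'}\le6\sqrt{\zeta q}+\frac{4q}{\delta\sqrt{M_1}}+\frac{2q}{\kappa\sqrt{M_2}} . \tag{6}
$$
Choosing $\zeta$, then $M_1$, then $M_2$ completes the proof.

Fix $a<a'$. Write $\psi_a=\operatorname{avg}_i\psi_{a,i}$, where $\psi_{a,i}(\rho)$ is the average of $z_{a,m}\,c_a(\mathbf e_{<a},\rho_{<a};\omega_{a,m},s_{a,m})$ over the $M_1$ addresses of $e_{a,i}$. Define $Z_i$ like $Z_{a,a'}$, with $\psi_{a,i}$ in place of $\psi_a$. Then $Z_{a,a'}\le\operatorname{avg}_iZ_i$ and $\mathbb EZ_i^2\le\mathbb E\beta_a\le q$.

*Ambiguous answers are rare.* Call $\rho_{<a'}$ *large* if $\|Y_{a'}(\rho)\|\ge\kappa$. There are at most $\beta_{a'}/\kappa^2$ large records. Let $\mathcal E_i$ be the event that two of them differ exactly in the answer $(a,i)$. Choose one such pair for each $i$ for which $\mathcal E_i$ occurs. These pairs form a forest on the large records, since distinct edges change distinct coordinates. Hence
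$$
\operatorname*{avg}_i\mathbb P(\mathcal E_i)\le\frac{q}{\kappa^2M_2}.
$$
Let $\mathcal D_i$ be the $\sigma$-field generated by $c$ and all queries other than $e_{a,i}$. The event $\mathcal E_i'=\mathcal E_i\cup\{\mathbb P(\mathcal E_i\mid\mathcal D_i)\ge1/2\}$ has probability at most $3\,\mathbb P(\mathcal E_i)$. By Cauchy–Schwarz, $\operatorname{avg}_i\mathbb E[Z_i\mathbf 1_{\mathcal E_i'}]$ is at most the last term of (6).

*Decoding a table.* Condition on an outcome of $\mathcal D_i$ with $\mathbb P(\mathcal E_i\mid\mathcal D_i)<1/2$. Call a value $e$ of the remaining query *clean* if $\mathcal E_i$ does not occur. More than half of all queries are clean.

Write $\rho_{<a'}=(o,\ell)$, where $\ell$ is the answer $(a,i)$ and $o$ collects the other answers. For fixed $o$, each coordinate of $Y_{a'}(o,\ell)$, as an array in $(e,\ell)$, lies in $\mathcal H$. Thus $m_o=\sum_\ell Y_{a'}(o,\ell)$ does not depend on $e$. Likewise, for each variable $x$, the sum $m_{o,x}$ over the answers giving $x$ the value $1$ does not depend on where $x$ is read. Let
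$$
\mathcal O=\{o:\|m_o\|\ge\delta/2\}.
$$

Let $e$ be clean. For each $o$, at most one answer gives a large record, and the others contribute a total norm of at most $|\mathcal A|\kappa=\delta/8$. Therefore:

- if $\|Y_{a'}(o,\ell)\|\ge\delta$, then $o\in\mathcal O$;
- each $o\in\mathcal O$ has exactly one large answer $\ell_o(e)$, and $\|Y_{a'}(o,\ell_o(e))\|\ge3\delta/8$.

Averaging the second statement over clean queries gives
$$
|\mathcal O|\le16\,\mathbb E[\beta_{a'}\mid\mathcal D_i]/\delta^2 . \tag{7}
$$

For $o\in\mathcal O$, define an assignment by setting $x=1$ exactly when $\|m_{o,x}\|>\delta/4$. Suppose a clean query $e$ reads $x$. If $\ell_o(e)$ gives it the value $1$, then $\|m_{o,x}\|\ge3\delta/8$, and otherwise $\|m_{o,x}\|\le\delta/8$. The assignment therefore agrees with $\ell_o(e)$ on every clean query. Since $\ell_o(e)$ has a non-zero coefficient, it satisfies the constraint of $e$. By (P), the table $X_o$ of this assignment differs from a valid table on at most a fraction $\zeta$ of the addresses. Both $\mathcal O$ and the tables $X_o$ are determined by $\mathcal D_i$.

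*Bounding the correlation.* Let $c^{\rho}=c_a(\mathbf e_{<a},\rho_{<a};\cdot,\cdot)$, and write $c^o$ when $\rho_{<a}$ is taken from $o$. Set
$$
\bar\beta_a=\sum_{\rho_{<a}}|c^\rho|^2,\qquad 
\Psi^2=\sum_{\rho_{<a}}\max_{\tau\text{ valid}}\operatorname{cor}(c^\rho,X_\tau)^2 .
$$
Unconditionally, $\mathbb E\bar\beta_a=\mathbb E\beta_a\le q$. Applying Lemma 4 for each fixed $\mathbf e_{<a}$ and $\rho_{<a}$ gives $\mathbb E\Psi^2\le16\zeta q$. Since $X_o$ is close to a valid table,
$$
|\operatorname{cor}(c^o,X_o)|\le\Psi+2\sqrt{\zeta\bar\beta_a}.
$$
The right-hand side has expectation at most the first term of (6).

Let $\widehat{\operatorname{cor}}_o$ be the empirical version of $\operatorname{cor}(c^o,X_o)$ at the $M_1$ addresses of $e$. For clean $e$, the decoding above gives $Z_i\le\max_{o\in\mathcal O}|\widehat{\operatorname{cor}}_o|$. Given $\mathcal D_i$ alone, these addresses are independent and uniform, so each $\widehat{\operatorname{cor}}_o$ has variance at most $\bar\beta_a/M_1$. Hence
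$$
\mathbb E\Big[\max_{o\in\mathcal O}\big|\widehat{\operatorname{cor}}_o-\operatorname{cor}(c^o,X_o)\big|\ \Big|\ \mathcal D_i\Big]\le\sqrt{|\mathcal O|\,\bar\beta_a/M_1}.
$$
By (7) and Cauchy–Schwarz, this contributes at most the second term of (6). ∎

## IV. HARDNESS OF DYNAMIC REGRET PROBLEMS

### A. The optimal regret

Proposition 2 assumes that each increment is revealed before the next is chosen. A controller, however, sees only past disturbances, and the adversary may withhold information. We therefore apply the test on many nested time scales to one common array. Information that is withheld on one scale and revealed on the next is a martingale increment across scales. Such increments are orthogonal, so they are small on average.

**Theorem 1.** For every fixed $\varepsilon>0$, one can map $\varphi$ in polynomial time to a time-varying system with scalar input, $\mathcal W=[-1,1]$, $A_k=\mathbb I$ and $x_0=0$, such that:

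1. If $\varphi$ is true, every causal policy has regret at least $1-\varepsilon$ for some $\mathbf w\in\{\pm1\}^T$.
2. If $\varphi$ is false, $\mathrm{Regret}^*\le2/\pi+\varepsilon$.

Hence approximating $\mathrm{Regret}^*$ within any constant factor smaller than $\pi/2$ is PSPACE-hard. The same holds with the cost $J$ in place of the regret.

*Proof.* Let $\varepsilon_0>0$ be small and $H=\lceil4/\varepsilon_0^2\rceil$.

**The game.** Set $n_1=1$. For $h=1,\dots,H$, apply Proposition 2 with $\varepsilon_0$ and $n_h$ to obtain $K_h,\mathcal U_h,\Omega_h,\mathcal Y^h_t$ and $\Gamma_h$. Identify $[n_{h+1}]$ with $[K_h]\times[n_h]\times\mathcal U_h$. Since $H$ is constant, all sizes are polynomial.

A *time* is a tuple $t=(t_H,\dots,t_1)$ with $t_h\in[K_h]$, ordered lexicographically. A *window of scale $h$* is a set of times with fixed $t_H,\dots,t_{h+1}$. It consists of $K_h$ windows of scale $h-1$, and a window of scale $0$ is a single time. Let $\mathcal K\subseteq\mathbb R^{n_{H+1}}$ be the space of arrays $c$ with
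$$
c_t\in\mathcal Y^1_{t_1}\otimes\dots\otimes\mathcal Y^H_{t_H}\quad\text{for all }t .
$$
Restricting $c\in\mathcal K$ to a window of scale $h$ and a point of $\mathcal U_{h+1}\times\dots\times\mathcal U_H$ gives an element of the domain of $\Gamma_h$. Let $\hat\Gamma_hc$ collect the images of all these restrictions. Then $\|\hat\Gamma_hc\|_2\le2\|c\|_2$.

Introduce a disturbance vector $w^h$ with one entry for each entry of $\hat\Gamma_hc$. The entries belonging to one window form its *block*. At time $t$, the controller announces $v_t\in\mathbb R^{\mathcal U_1\times\dots\times\mathcal U_H}$. The blocks of all windows ending at $t$ are then played, lowest scale first. The loss is $\|v-\hat v\|_2^2$, where
$$
\hat v=\operatorname*{avg}_h\hat\Gamma_h^*w^h\in\mathcal K
$$
and the adjoints are taken for the normalised inner products.

List all scalar moves in order, one per step. At a controller move, give $L$ a zero column and the corresponding row of the map $\mathbf w\mapsto\hat v$. At a disturbance move, give $L$ a zero row. The matrix $L$ is rational and computable in polynomial time, and the game has value $V(L)/n_{H+1}$.

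**True formulas.** Attach an independent uniform sign $\sigma_t$ to each window of scale $0$. If the subwindows of a window of scale $h$ carry $z_1,\dots,z_{K_h}\in\{\pm1\}^{n_h}$, attach to it the array $(z_i\otimes y_i)_i\in\{\pm1\}^{n_{h+1}}$ of Proposition 2. Let $c$ be the array at scale $H$. Then
$$
c_t=\sigma_t\,y^1\otimes\dots\otimes y^H,
$$
where $y^h$ is determined before the window of scale $h-1$ containing $t$ begins. Thus $c\in\mathcal K$ and $\|c\|_2=1$.

Each restriction used in $\hat\Gamma_h$ equals, up to sign, the array attached to its window. Hence $\|\hat\Gamma_hc\|_1\ge1-2\varepsilon_0$. Play $w^h=\operatorname{sign}(\hat\Gamma_hc)$, with $\operatorname{sign}(0)=1$. Each block depends only on signs drawn up to the end of its window. For any policy, $v_t$ therefore depends only on signs before $t$, and $\mathbb E\langle c,v\rangle=0$. It follows that
$$
\|\hat v-v\|_{\mathbb E}\ge\mathbb E\langle c,\hat v\rangle=\operatorname*{avg}_h\mathbb E\|\hat\Gamma_hc\|_1\ge1-2\varepsilon_0 . \tag{8}
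$$

**False formulas.** Take any law of the disturbances on the vertices of the cube. Let $\mathcal F^0_t$ be generated by the blocks played before $v_t$. For $h\ge1$, let $\mathcal F^h_t$ be generated by all blocks up to and including that of the window of scale $h$ containing $t$. Define elements of $\mathcal K$ by
$$
c_t=\hat v_t-\mathbb E[\hat v_t\mid\mathcal F^0_t],\qquad c^h_t=\mathbb E[c_t\mid\mathcal F^h_t].
$$
By Lemma 1, the value of the game is at most the largest possible $\|c\|_{\mathbb E}^2$.

The $\sigma$-field $\mathcal F_t^h$ is the same throughout a window of scale $h$, and the block of that window is measurable with respect to it. Therefore
$$
\begin{aligned}
\|c\|_{\mathbb E}^2=\mathbb E\langle c,\hat v\rangle
&=\operatorname*{avg}_h\mathbb E\langle\hat\Gamma_hc^h,w^h\rangle\\
&\le\operatorname*{avg}_h\Big(\mathbb E\|\hat\Gamma_hc^{h-1}\|_1+2\|c^h-c^{h-1}\|_{\mathbb E}\Big).
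\end{aligned} \tag{9}
$$

We have $c^0=0$. For $h\ge2$, the restriction of $c^{h-1}$ to a window of scale $h-1$ is known once the block of that window is played. It has mean zero given all blocks played before the window begins. Within a window of scale $h$, these restrictions thus form an MDS. Proposition 2 and Cauchy–Schwarz give
$$
\mathbb E\|\hat\Gamma_hc^{h-1}\|_1\le(\sqrt{2/\pi}+3\varepsilon_0)\|c^{h-1}\|_{\mathbb E}\le(\sqrt{2/\pi}+3\varepsilon_0)\|c\|_{\mathbb E}.
$$
For fixed $t$, the sequence $(c_t^h)_h$ is a martingale, so $\sum_h\|c^h-c^{h-1}\|_{\mathbb E}^2\le\|c\|_{\mathbb E}^2$. Substituting into (9) yields
$$
\|c\|_{\mathbb E}\le\sqrt{2/\pi}+3\varepsilon_0+2/\sqrt H\le\sqrt{2/\pi}+4\varepsilon_0 . \tag{10}
$$

Finally, apply Lemma 2 to $L$ and divide all cost matrices by $n_{H+1}$. For sufficiently small $\varepsilon_0$ and $\eta$, (8) and (10) give both claims, for the regret and for the cost. ∎

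**Remark 1.** The state dimension of these systems is $T+1$, and the degree of the polynomial bounding the reduction depends on $\varepsilon$. The theorem makes no claim for a fixed state dimension.

### B. Controllers of polynomial size

For the systems of Theorem 1, say that a controller has *size* $s$ if, for $\mathbf w\in\{\pm1\}^T$, its inputs $u_k$ are rational numbers computed from $w_0,\dots,w_{k-1}$ by Boolean circuits of total size $s$. Nothing is assumed about how the circuits are found. Polynomial size covers every deterministic digital controller with polynomial running time and polynomially many stored bits.

We also allow gates for a fixed oracle in the polynomial hierarchy PH. An NP oracle, for example, lets the controller solve mixed-integer linear programs exactly at every step.

**Corollary 1.** Assume $\mathrm{PSPACE}\ne\mathrm{PH}$. For every $\varepsilon>0$, every polynomial $p$ and every oracle in PH, there is a system as in Theorem 1, with description length $s$, such that
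$$
\mathrm{Regret}^*\le2/\pi+\varepsilon,\qquad\bar\gamma^*\le1+2\varepsilon,
$$
while every controller of size at most $p(s)$ has worst-case regret at least $1-\varepsilon$. Without oracle gates, the assumption $\mathrm{PSPACE}\ne\Sigma_2^p$ suffices.

*Proof.* The two displayed bounds hold for every false formula, by Theorem 1 and Proposition 1. Suppose that the system of every false formula has a controller of size at most $p(s)$ with worst-case regret below $1-\varepsilon$. By Theorem 1, $\varphi$ is then false if and only if there exist circuits of that size whose regret is below $1-\varepsilon$ for all $\mathbf w\in\{\pm1\}^T$.

Given the circuits and $\mathbf w$, the regret can be computed in polynomial time with the oracle. Falsity of $\varphi$, which is PSPACE-complete, would thus lie in PH, and in $\Sigma_2^p$ if there is no oracle. ∎

On these systems, the linear controller of [1] is optimal among all controllers of the given size up to a factor $1+O(\varepsilon)$. An unrestricted policy nevertheless achieves about 36% less regret.

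### C. Time-invariant systems

For a time-invariant system, let $J_{T'}$ and $J^*_{T'}$ denote the costs over the horizon $T'$. The optimal average regret is
$$
\inf_{\text{causal }\mathbf u}\ \limsup_{T'\to\infty}\ \frac1{T'}\sup_{\mathbf w}\big(J_{T'}-J^*_{T'}\big).
$$

**Corollary 2.** Consider time-invariant systems with nilpotent $A$ and disturbances in a box $[-1,1]^r$, with all dimensions part of the problem data. Approximating the optimal average regret within any constant factor smaller than $\pi/2$ is PSPACE-hard.

*Proof.* Take $L\in\mathbb Q^{T\times T}$ from the proof of Theorem 1. Let $u_k\in\mathbb R^T$ and $w_k\in[-1,1]^T$. Use a state with blocks $x^{(1)},\dots,x^{(T)},x'\in\mathbb R^T$, initially zero, and set
$$
x^{(i+1)}_{k+1}=x^{(i)}_k+\mathrm e_iu_k(i)-L\mathrm e_iw_k(i)\quad(0\le i<T),\qquad x'_{k+1}=w_k,
$$
where $x^{(0)}=0$. The state matrix is nilpotent. Let the stage cost be $\|x_k^{(T)}\|^2+\eta'(\|x_k\|^2+\|u_k\|^2)$.

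For each $s$, the variables $u_{s+i}(i)$ and $w_{s+i}(i)$, $0\le i<T$, form a copy of the prediction game. Both $J_{T'}$ and $J^*_{T'}$ split into sums over these copies. Choosing $\eta'$ as in Lemma 2 gives the bounds of that lemma for every complete copy. At most $2T$ copies are incomplete. Their regret is non-negative, and it is bounded independently of $T'$ under bounded inputs.

Playing the bounded optimal policy from Lemma 1 in each copy gives average regret at most $(1+\eta)V(L)+\eta$. Drawing the copies independently from the maximising law in Lemma 1 gives average regret at least $V(L)-\eta$ for every policy. The claim follows from (8) and (10). ∎

## V. CONCLUSION

For time-varying systems with pointwise ellipsoidal disturbance bounds, the optimal dynamic regret can be approximated within $\pi/2$ by an SDP, and every smaller constant factor is PSPACE-hard. Unless PSPACE equals the polynomial hierarchy, no family of controllers of polynomial size has a better constant-factor guarantee than the linear controller of [1]. Better guarantees must therefore use additional structure, such as a small state dimension. We have not determined the threshold for time-invariant systems with a single ellipsoidal bound.

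## REFERENCES

[1] A. Didier, J. Sieber and M. N. Zeilinger, "A system level approach to regret optimal control," *IEEE Control Systems Letters*, vol. 6, 2022. arXiv:2202.13763.

[2] G. Goel and B. Hassibi, "Regret-optimal estimation and control," arXiv:2106.12097, 2021.

[3] O. Sabag, G. Goel, S. Lale and B. Hassibi, "Regret-optimal LQR control," arXiv:2105.01244, 2021.

[4] A. Didier and M. N. Zeilinger, "Generalised regret optimal controller synthesis for constrained systems," arXiv:2211.08101, 2022.

[5] D. Mannini and J. B. Rawlings, "Disturbance attenuation regulator II: Stage bound finite horizon solution," arXiv:2601.10869, 2026.

[6] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optimization Methods and Software*, vol. 9, 1998.

[7] J. Briët, O. Regev and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory of Computing*, vol. 13, 2017. arXiv:1412.4413.

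[8] V. Guruswami, P. Raghavendra, R. Saket and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *ACM Transactions on Algorithms*, vol. 12, 2016.

[9] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Mathematics of Operations Research*, vol. 12, 1987.

[10] A. Condon, J. Feigenbaum, C. Lund and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM Journal on Computing*, vol. 26, 1997.

[11] M. Goerigk, S. Lendl and L. Wulf, "On the complexity of robust multi-stage problems in the polynomial hierarchy," arXiv:2209.01011, 2022.

[12] C. Grüne, B. Johannes, J. B. Orlin and L. Wulf, "Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP," arXiv:2602.12350, 2026.

[13] C. Lund, L. Fortnow, H. Karloff and N. Nisan, "Algebraic methods for interactive proof systems," *Journal of the ACM*, vol. 39, 1992.

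[14] A. Shamir, "IP = PSPACE," *Journal of the ACM*, vol. 39, 1992.

[15] A. Shen, "IP = PSPACE: Simplified proof," *Journal of the ACM*, vol. 39, 1992.

[16] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan, "Robust PCPs of proximity, shorter PCPs, and applications to coding," *SIAM Journal on Computing*, vol. 36, 2006.

[17] I. Dinur and O. Reingold, "Assignment testers: Towards a combinatorial proof of the PCP theorem," *SIAM Journal on Computing*, vol. 36, 2006.

[18] J. Justesen, "A class of constructive asymptotically good algebraic codes," *IEEE Transactions on Information Theory*, vol. 18, 1972.

[19] R. Price, "A useful theorem for nonlinear devices having Gaussian inputs," *IRE Transactions on Information Theory*, vol. 4, 1958.

[20] J. Abernethy, A. Agarwal, P. L. Bartlett and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," *Conference on Learning Theory*, 2009.
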